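\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathrm{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\vn}{\circledast}
\newcommand{\cn}{\boxtimes}
\newcommand{\dl}{{\tt l}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{Finite-Length Scaling Beyond the Erasure Channel:\\ Irregular LDPC Codes under Maximum-Likelihood Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the waterfall of irregular LDPC ensembles, with bounded degrees of at least two, under maximum-likelihood decoding on smooth families of binary memoryless symmetric channels. Assume that at the threshold the stability condition holds strictly and the Bethe entropy has finitely many maximizers. Then the probability of a large error at distance $z/\sqrt n$ from the threshold converges to the probability that a Gaussian vector leaves an orthant. For a single critical point this is $Q(z/\alpha)$. The covariance is given in closed form in terms of fixed points of density evolution. Finiteness holds for every ensemble on almost every channel, in a sense made precise, and for the $(\dl,2\dl)$-regular ensembles with $\dl\ge5$ on every channel. Without finiteness, we still prove that the waterfall has width of order $n^{-1/2}$. The corresponding question for belief propagation is not settled here.
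\end{abstract}

\section{Introduction}

This paper concerns the standard ensemble LDPC$(n,\lambda,\rho)$ on a binary memoryless symmetric (BMS) channel. Montanari \cite{Mon01} proposed that near a threshold $\epsilon^*$ the error probability of such codes obeys a scaling law. For iterative decoding on the binary erasure channel (BEC) the law was proved in \cite{AMRU} and, for Poisson ensembles, refined in \cite{DM}. Amraoui, Montanari and Urbanke \cite{AMU} then expressed its slope parameter $\alpha$ through one fixed point of density evolution, which made the law usable for design. They asked how to prove a scaling law on general BMS channels and how to compute its parameters. Predictions for quantized decoders, which take the form of the law for granted, followed in \cite{EMU,EMOU}.

We treat both questions for maximum-likelihood (ML) decoding. For this decoder Montanari \cite{Mon05} bounded the conditional entropy from below by the Bethe entropy. Giurgiu, Macris and Urbanke \cite{GMU} located the threshold of regular ensembles with large degrees and even check degree. These results determine the entropy up to $o(n)$, whereas the waterfall is decided on the scale $\sqrt n$. Finite-length achievability bounds of random-coding type appear in \cite{LE}. Gaussian limits are known in related models, such as random XORSAT \cite{Sen} and the Ising ferromagnet on a random graph \cite{CKRZZ}.

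There are two contributions. The first is the scaling law, which allows small, odd and irregular degrees as well as several competing critical points. The second is a closed formula for its parameters. The proof uses the cavity method \cite{ASS}, interpolation \cite{FL,Mon05} and pinning \cite{Mon08,RT}, a combination that gives first-order limits in \cite{CKPZ}. The main new tool is a pinning estimate whose error after $\theta$ revealed bits is $O(1/\theta)$, where the usual argument gives $O(\theta^{-1/2})$. It makes the upper and lower bounds agree to $o(\sqrt n)$, and we show that this agreement forces Gaussian fluctuations.

Section~\ref{sec:law} states the results and studies the critical points. Section~\ref{sec:limit} derives the limit law. The pinning estimate is the most technical step and is proved last, in Section~\ref{sec:pin}. We begin with two special cases.

\begin{example}[Two Waterfalls]
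Use the $(5,10)$-regular ensemble on the binary symmetric channel or the Gaussian channel, with noise level $\epsilon=\epsilon^*-z/\sqrt n$. Its ML block error probability tends to $Q(z/\alpha)$, with $\alpha$ as in Theorem~\ref{thm:main}.

On the BEC, let $x$ and $y$ be the erasure probabilities of the two kinds of messages at a single critical point. Write $\bar x=1-x$ and $\bar y=1-y$, and let $1-\bar r$ be the design rate. The formula becomes
\[
\alpha^2=\frac{\epsilon^*L(y)-\epsilon^{*2}L(y^2)+\bar r\,[R(\bar x)-R(\bar x^2)]-L'(1)\,x\bar y(1-x\bar y)}{L(y)^2}.
\]
For the $(3,6)$ ensemble, $\epsilon^*\approx0.48815$ and $\alpha\approx0.513$.
\end{example}

\section{The Scaling Law}\label{sec:law}

\subsection{Density Evolution}

Let $L,R$ be the node-perspective degree distributions. We assume that they are polynomials with rational coefficients, that all degrees are at least two, and that $\bar r=L'(1)/R'(1)<1$. Sockets are matched uniformly at random, and multiple edges count modulo two. We group the nodes into \emph{variable blocks} of $n_0$ nodes and \emph{check blocks} of $m_0$ nodes. Each block has the exact degree proportions and $e_0$ sockets.

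Logarithms are natural. A BMS channel is identified with the law of its log-likelihood ratio (LLR) $h\in(-\infty,\infty]$ in favor of the transmitted bit. These symmetric densities form a compact convex set $\cX$, which contains the useless channel $\Delta_0$ and the perfect channel $\Delta_\infty$. The operations $h+h'$ and $h\boxplus h'=2\tanh^{-1}(\tanh\frac h2\tanh\frac{h'}2)$ induce products $\vn$ and $\cn$. On densities, $\lambda,L$ are evaluated with $\vn$, and $\rho,R$ with $\cn$. For $h\sim b$ set
\[
\ell(h)=\ln(1+e^{-h}),\quad H(b)=\E\ell(h),\quad B(b)=\E e^{-h/2},\quad M_p(b)=\E\tanh^{2p}(h/2).
\]
We use the following standard facts \cite{RU,KYMP}. These products and functionals are continuous, and they extend linearly to signed measures. The $M_p$ determine the density, decrease under degradation, and are multiplicative under $\cn$. The functional $B$ is multiplicative under $\vn$ and subadditive under $\cn$. With $\omega_p=1/(2p(2p-1))$,
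\begin{equation}\label{eq:dual}
H(b)=\ln2-\sum_{p\ge1}\omega_pM_p(b),\qquad H(b\vn b')+H(b\cn b')=H(b)+H(b').
\end{equation}

For a channel $c$ and $x\in\cX$, write $y=\rho(x)$. Density evolution is the map $Tx=c\vn\lambda(y)$. The \emph{Bethe entropy} is
\[
\Phi(x;c)=H(c\vn L(y))+L'(1)[H(x\cn y)-H(y)]-\bar rH(R(x)).
\]
It vanishes at $\Delta_\infty$. If $\max_x\Phi(x;c)=0$, we denote the set of maximizers by $\cM$. Its elements other than $\Delta_\infty$ are the \emph{critical points}.

A value $\epsilon^*$ is a \emph{threshold} of a family $(c_\epsilon)$ if $c=c_{\epsilon^*}$ has $\max\Phi=0$ and at least one critical point. The family is \emph{smooth} there if $\epsilon\mapsto H(c_\epsilon\vn b)$ is differentiable at $\epsilon^*$, uniformly in $b\in\cX$, with a positive derivative for $b\ne\Delta_\infty$. The erasure, binary symmetric and Gaussian families are smooth. Let $g(x)$ be this derivative at $b=L(y)$. The function $g$ is continuous, and smoothness and (\ref{eq:dual}) also give $c_\epsilon\to c$ as $\epsilon\to\epsilon^*$.

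The \emph{stability condition} is
\begin{equation}\label{eq:stab}
B(c)\lambda'(0)\rho'(1)<1.
\end{equation}
Since $B(Tx)\le B(c)\lambda(\rho'(1)B(x))$, it keeps all other fixed points away from $\Delta_\infty$. Maximizers of $\Phi$ are fixed points, by the proof of Lemma~\ref{lem:fp}. So, under (\ref{eq:stab}), the point where $\max\Phi$ turns positive along a continuous family is a threshold.

\subsection{Waterfall Region}

Take critical points $x_1,\dots,x_q$. Let density evolution act on vectors of $q$ messages, with the same degrees and the same channel value in every coordinate. It maps the compact convex set of couplings of $x_1,\dots,x_q$ continuously into itself, so it has a fixed point there. Choose one and call it the \emph{joint fixed point}. Let $h,h_1,h_2,\dots$ be variable-to-check vectors and $u,u_1,u_2,\dots$ check-to-variable vectors at this fixed point, and let $h_0\sim c$, all independent. Applying $\ell$ coordinatewise, define the $q\times q$ matrix
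\begin{equation}\label{eq:Sigma}
\begin{split}
\Sigma={}&\sum_dL_d\Cov\ell(h_0+u_1+\dots+u_d)+\bar r\sum_kR_k\Cov\ell(h_1\boxplus\dots\boxplus h_k)\\
&-L'(1)\Cov[\ell(h+u)-\ell(h)].
\end{split}
\end{equation}
We will see that $\Sigma$ is positive semidefinite with a positive diagonal. Let $G\sim N(0,\Sigma)$.

Let $F$ be minus the logarithm of the posterior probability of the transmitted codeword. Let $\Pp_B$ be the block error probability of ML decoding. Let $\Pp_B^W$ be the probability that the decoded word is wrong in more than $\gamma n$ positions, for a sufficiently small fixed $\gamma>0$. All probabilities include the choice of the code.

\begin{theorem}[Scaling Law]\label{thm:main}
Let the channel family be smooth at a threshold $\epsilon^*$, fix $z\in\mathbb R$, and set $\epsilon=\epsilon^*-z/\sqrt n$. Suppose that there are finitely many critical points $x_1,\dots,x_q$. Then, in distribution,
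\[
F/\sqrt n\ \to\ \max\Big\{0,\ \max_{1\le a\le q}\,[G_a-zg(x_a)]\Big\}.
\]
If (\ref{eq:stab}) also holds, then
\[
\Pp_B^W\ \to\ \Pp\{G_a>zg(x_a)\text{ for some }a\}.
\]
For $q=1$ the limit is $Q(z/\alpha)$, with $\alpha=\sqrt{\Sigma_{11}}/g(x_1)$. If $\lambda'(0)=0$, then $\Pp_B$ has the same limit.
\end{theorem}

\begin{theorem}[Width of the Waterfall]\label{thm:width}
Let the family be smooth at a threshold $\epsilon^*$, assume (\ref{eq:stab}), and set $\epsilon=\epsilon^*-z/\sqrt n$. The set of critical points may be arbitrary. For each critical point, with its own $\alpha\in(0,\infty)$, we have $\liminf_n\Pp_B^W\ge Q(z/\alpha)$. Moreover, $\lim_{z\to\infty}\limsup_n\Pp_B^W=0$.
\end{theorem}

Discussion: For iterative decoding, \cite{AMU} adds one $Q$-term per critical point. When critical points share the ML threshold, Theorem~\ref{thm:main} gives the exact value that such a sum bounds from above. On the BEC every density in our proofs can be taken to be an erasure density, so $\cX$ may be replaced by the set of these throughout. Then $\Phi$ is a nonzero polynomial, and finiteness holds for every ensemble.

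\subsection{Critical Points}

The second part of the next lemma is a form of endogeny \cite{AB}.

\begin{lemma}[Maximizers Forget the Boundary]\label{lem:fp}
Every $x\in\cM$ satisfies $Tx=x\ne\Delta_0$. Further, fix $t<1$ and take the computation tree of depth $D$. Replace each check node and its subtree, independently with probability $1-t$, by a fresh sample of $y$. Feed the remaining leaves with independent samples of $x$. If $h$ is the root message, then
\[
\E\Var\big(\tanh(h/2)\mid\text{everything except the leaf values}\big)\le Ct^D.
\]
\end{lemma}

\begin{IEEEproof}
For signed measures of mass zero put $\langle\delta,\delta'\rangle_x=\sum_p\omega_p\rho'(M_p(x))M_p(\delta)M_p(\delta')$. By (\ref{eq:dual}), the derivative of $\Phi$ in direction $\delta$ is $L'(1)\langle Tx-x,\delta\rangle_x$, as in \cite{KYMP}. The choice $\delta=Tx-x$ shows that a maximizer $x\ne\Delta_0$ is a fixed point. We have $c\ne\Delta_0$, since $\Phi(\Delta_0;\Delta_0)=(1-\bar r)\ln2>0$. As $M_p(Tx')\ge M_p(c)$ for all $x'$, the function $\Phi$ strictly increases along the segment from $\Delta_0$ to $c$. Hence $\Delta_0\notin\cM$.

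Let $T'$ be the derivative of $T$ at $x$. The Hessian of $\Phi$ is $L'(1)\langle T'\delta-\delta,\delta'\rangle_x$, so $T'$ is symmetric. Put $\delta_D=(T')^D(x-\Delta_0)$. This is the mean, over the ordinary computation tree, of the sum over leaves of the root density minus the root density with that leaf erased. Therefore $M_p(\delta_D)\ge0$, and $x-\eta\delta_D\in\cX$ for small $\eta>0$.

Let $s_D=\langle\delta_0,\delta_D\rangle_x\ge0$. Maximality in the direction $-(\delta_D+\delta_{D+1})$ gives
\[
s_{2D+2}+s_{2D+3}\le s_{2D}+s_{2D+1}.
\]
Thus $s_D$ is bounded, and so is $M_1(\delta_D)$.

Let $m=\tanh(h/2)$, and let $m_i$ be its value with leaf $i$ erased. By the Efron--Stein inequality, the mean conditional variance is at most $\E\sum_i(m-m_i)^2$. Up to a common sign, $m$ and $m_i$ are posterior means given nested observations. The bound therefore equals $\E\sum_i(m^2-m_i^2)=t^DM_1(\delta_D)$.
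\end{IEEEproof}

\begin{lemma}[Finiteness]\label{lem:finite}
(a) For the $(\dl,2\dl)$-regular ensemble with $\dl\ge5$, every channel with $\max\Phi=0$ has at most one critical point.

(b) Fix any ensemble, any $b\in\cX$, a dense sequence $(b_i)_{i\ge1}$ in $\cX$, and $0<\delta<1$. Let $b_\eta=b+\sum_i\eta_i(b_i-b)$, with the $\eta_i$ independent and uniform on $[0,\delta2^{-i}]$. Almost surely, a threshold of the family $(1-\epsilon)b_\eta+\epsilon\Delta_0$ has finitely many critical points.
\end{lemma}

\begin{IEEEproof}
Put $\hat b(s)=\E e^{-h/2}\cos(sh)$ for $h\sim b$. This transform is real analytic, multiplicative under $\vn$, and bounded by $B(b)$. The Fourier transform of $e^{h/2}\ell(h)$ is $\pi/((\frac12+is)\cosh\pi s)$. Hence $H(b)=\int\hat b(s)\,ds/((1+4s^2)\cosh\pi s)$. For $\sigma$ of mass zero, (\ref{eq:dual}) gives $|\sigma|^2:=H(\sigma\vn\sigma)=\sum_p\omega_pM_p(\sigma)^2$. It follows that
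\begin{equation}\label{eq:four}
|b\vn\sigma|\le B(b)|\sigma|,\qquad H(b\vn\sigma\vn\sigma)\le B(b)|\sigma|^2.
\end{equation}

(a) We first localize the critical points, in the spirit of \cite{KRU}. From $\Phi(\Delta_0;c)\le0$ we get $H(c)\le\frac12\ln2$. The binary symmetric channel maximizes $B$ at given entropy \cite{RU}, so $B(c)\le0.63$.

Let $x$ be critical, $m=M_1(x)$ and $v_p=1-M_p(y)$. Then $0=\Phi=H(c\vn y^{\vn\dl})-\sum_p\omega_p\psi(v_p)$, where $\psi(0)=0$ and $\psi'(v)=\dl-\dl(1-v)^{1/(2\dl-1)}\ge\dl v/(2\dl-1)$. Apply (\ref{eq:four}) with $\sigma=y-\Delta_\infty$, and use $B(y)^2\le v_1$. This gives
\begin{equation}\label{eq:loc}
0.63\,(1-m^{2\dl-1})^{(\dl-2)/2}\ge\dl/(4\dl-2).
\end{equation}
The fixed point equation and (\ref{eq:dual}) also turn $\Phi=0$ into
\begin{equation}\label{eq:chi}
\sum_p\frac{\omega_p}{\ln2}\chi_\dl(M_p(x))=0,\qquad \chi_\dl(v)=\tfrac12-v+v^{2\dl-1}\big[(\dl-1)(1-v)+\tfrac v2\big].
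\end{equation}
Here $\chi_\dl\le\chi_5$. The function $\chi_5$ first decreases from $\frac12$ and then increases to $\chi_5(1)=0$, and $\chi_5(v)\le(0.51-v)_+$. Also $m^p\le M_p(x)\le m$.

If $0.67\le m\le0.85$, then $\chi_\dl(m)\le-0.112$. The first term of (\ref{eq:chi}) is below $-0.080$. The terms $p=2$, $p=3$ and $p\ge4$ contribute at most $0.008+0.011+0.056$, a contradiction.

If $m>0.85$, then $\chi_\dl(m)\le-0.061$. For $m\le0.91$ this follows from the shape of $\chi_5$. For $m>0.91$, (\ref{eq:loc}) forces $\dl\ge6$ and $(\dl-1)m^{2\dl-1}\le1.88$, which gives the same bound. Now the first term of (\ref{eq:chi}) is below $-0.043$, the next three are nonpositive, and the rest total less than $0.043$. This is again a contradiction.

So $m<0.67$. By (\ref{eq:four}), two critical points satisfy
\[
|x-x'|=|Tx-Tx'|\le0.63(\dl-1)(2\dl-1)\,0.67^{2\dl-2}|x-x'|\le0.93|x-x'|.
\]

(b) Let $\varphi(\eta)$ be the infimum of $-\Phi(x;b_\eta)/\Phi(x;\Delta_0)$ over those $x$ with a positive denominator. It is concave. Almost surely it is therefore either $-\infty$ or has all partial derivatives. At a threshold it equals $\epsilon^*/(1-\epsilon^*)$, and every critical point attains it. So $H((b_i-b)\vn L(y))/\Phi(x;\Delta_0)$ is the same for all critical points.

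By density, the functionals $H(\,\cdot\vn L(y))$ are proportional. Since $|\cdot|$ is a norm, so are the restrictions of the densities $L(y)$ to $\mathbb R$. The mass $w=y(\mathbb R)$ solves the nontrivial polynomial equation $w=1-\rho(1-c(\mathbb R)\lambda(w))$. Hence only finitely many densities $L(y)$ occur. Finally, $L(\hat y)$ determines $\hat y$ near zero, and thus everywhere, and $y$ determines $x$.
\end{IEEEproof}

\subsection{From Posterior Probabilities to Errors}

From now on $z$ is fixed, $c=c_{\epsilon^*}$, and the channel in use is $c_n=c_{\epsilon^*-z/\sqrt n}$. By symmetry, $F$ has the law of $\ln\sum_we^{-\langle h,w\rangle}$, where $w$ runs over the codewords and the $h_i\sim c_n$ are independent. Let $F_j$ be this quantity after $j$ check blocks are deleted.

\begin{lemma}[Large Errors]\label{lem:err}
Assume (\ref{eq:stab}). For every small $\gamma>0$ there is $\zeta>0$ such that, for $\eta>0$ and $j\to\infty$ with $j=O(\sqrt n)$,
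\[
\Pp\{F_0>\eta\sqrt n\}-o(1)\le\Pp_B^W\le\Pp\{F_j>\zeta j\}+o(1).
\]
If $\lambda'(0)=0$, then $\Pp_B-\Pp_B^W\to0$.
\end{lemma}

\begin{IEEEproof}
We start with a standard count, cf.\ \cite{DRU}. Let $U=nL'(1)$, $B=B(c_n)$, and $B(c)\lambda'(0)<\mu<1/\rho'(1)$. For $s,t\le1$, the sum of $B^{|w|}$ over binary words covering $k$ sockets is at most $s^{-k}\exp(UB\lambda'(0)s^2/2+CUs^3)$. Each such word is a codeword with probability at most $t^{-k}\exp(U\rho'(1)t^2/2+CUt^4)/\binom Uk$. Take $s^2=k/(U\mu)$ and $t^2=k/(U\rho'(1))$. For weights up to $2\gamma n$, the product is at most $C\sqrt k(\mu\rho'(1))^{k/2}e^{C\gamma k}$, which is summable.

Let $Z$ be the sum of $e^{-\langle h,w\rangle}$ over codewords of weight at most $2\gamma n$. The count gives $\E\sqrt Z=O(1)$. If $\lambda'(0)=0$, then $\mu$ may be arbitrarily small, so each term with $k\ge1$ tends to zero. The Bhattacharyya bound and dominated convergence then give $\Pp_B-\Pp_B^W\to0$.

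For the lower bound, take the ball of radius $\gamma n$ around the decoded word. If it contains the transmitted word, its posterior mass is at most $Ze^{-F_0}$. But a set determined by the output has posterior mass at most $1/n$ and contains the transmitted word with probability at most $1/n$.

For the upper bound, send the zero word. By the Bhattacharyya bound, words of weight above $(1-\gamma)n$ can be ignored. A large error then supplies a codeword $w$ with $\langle h,w\rangle\le0$ and weight in $[\gamma n,(1-\gamma)n]$. Take the lexicographically first, and delete $j$ random check blocks. With high probability $w$ is \emph{balanced}: it takes each value on at least a fixed fraction of the freed sockets.

The larger code has at most $e^{F_j}$ words with $\langle h,w\rangle\le0$. Reattach the blocks at random, one at a time. During a fixed fraction of the steps, a given balanced word violates the new block with conditional probability bounded below. It thus survives with probability at most $e^{-2\zeta j}$. A union bound on the event $F_j\le\zeta j$ finishes the proof.
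\end{IEEEproof}

\section{Determination of the Limit Law}\label{sec:limit}

\subsection{Systems and Gadgets}

A \emph{system} consists of $N$ variable blocks and some \emph{factors}, attached to distinct uniformly random sockets. A factor is a check block or a \emph{probe}. A probe of density $b$ observes the bit at one socket through the channel $b$. A \emph{pin} is a probe of density $\Delta_\infty$. Unused sockets are \emph{free}.

The bits $X$ are uniform and independent. The data $\cD$ consist of the graph, the channel outputs, the parities at the checks and the probe outputs. We put $F=-\ln\Pp(X\mid\cD)$. When there are only check blocks, $F$ has the same law as before. Unless stated otherwise, $N$ is any sequence with $n_0N/n\to1$. Counts are rounded to integers.

A \emph{gadget} is a bounded collection of new variable nodes and factors, attached to $k$ random free sockets. If $\mu$ is the posterior of the $k$ bits $X_*$ at these sockets, the gadget changes $F$ by
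\begin{equation}\label{eq:xi}
\xi=\ln\sum_{\sigma\in\{0,1\}^k}\mu(X_*+\sigma)\,w(\sigma).
\end{equation}
Here $w(\sigma)$ is the partition function of the gadget with boundary $\sigma$ and all parities zero. It depends only on the gadget and its own LLRs, and $w(0)\ge1$. Thus $\ln\mu(X_*)\le\xi\le\ln\max w$. Since $\Pp\{\mu(X_*)\le\eta\}\le2^k\eta$, and $\ell(h)$ has an exponential tail for the same reason, all moments of $\xi$ are bounded.

Let $\cK(x)$ be the mean of $\xi$ when the $k$ bits are independent with LLR density $x$. For a check block $\cK=-A$, and for a probe $\cK=\kappa_b$, where
\[
A(x)=m_0H(R(x)),\qquad\kappa_b(x)=H(x\vn b)-H(x).
\]
The \emph{pool density} of a set of sockets is the element of $\cX$ whose law of $|h|$ is the empirical law of their absolute posterior LLRs.

\begin{lemma}[Pinning]\label{lem:pin}
Let $\Omega$ be a set of free sockets. Pin $\theta$ random elements, which gives data $\cD_\theta$, and attach a gadget to $k$ random others. Let $\beta$ be a random bit such that $(X,\cD,\beta)$ is independent of these choices and of the gadget's noise. Let $\pi$ be the pool density of the unpinned part of $\Omega$ given $(\cD_\theta,\beta)$. There are $d_\theta\ge0$ with $\sum_\theta d_\theta\le C$ such that, for $\theta\le|\Omega|-k-2$,
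\[
\E\big|\E[\xi\mid\cD_\theta,\beta]-\cK(\pi)\big|\le C\Big(\frac1{\theta+1}+\frac1{|\Omega|-\theta}+d_\theta\Big).
\]
For constant $\beta$, the mean divergence of $\mu$ from the product of its marginals is at most $d_\theta$. The constant $C$ depends only on the size of the gadget.
\end{lemma}

The increment $\xi$ is always computed without $\beta$. We take $\beta$ constant unless we say otherwise. Let $\Gamma(x)=\max_b|H((Tx-x)\vn b)|$. This function is continuous and vanishes on $\cM$.

\begin{lemma}[Adding a Block]\label{lem:grow}
Consider a system with $N$ variable blocks, $j\le N/2$ missing check blocks, and probes of finitely many fixed types. A second system has $N+1$ variable blocks, $j+\iota$ missing check blocks, and $\iota_b$ more probes of each type $b$, where $\iota,\iota_b\in\{0,1\}$. They arise from a common system by random gadgets whose means $\cK^-$ and $\cK^+$ satisfy
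\[
\cK^+-\cK^-=n_0\Phi(\cdot\,;c_n)+\iota A+\sum_b\iota_b\kappa_b+O\Big(\frac jN(\Gamma+o(1))+\frac{j^2}{N^2}+\frac1N\Big).
\]
\end{lemma}

\begin{IEEEproof}
The common system is the first one without $e_0$ of its check blocks and $e_0$ probes of each type (all of them, if there are fewer). In the second system, condition on the attachments of the last variable block, and count the factors touching it among the added ones. All other attachments remain uniform.

With probability $1-O((j+1)/N)$ the new sockets meet distinct check blocks, at uniform positions. A new variable node of degree $d$ and its checks then contribute $H(c_n\vn y^{\vn d})-dH(y)$. Attached to old sockets only, those checks would contribute $-dH(x\cn y)$. Summing gives the main term.

With probability $O(j/N)$ exactly one new socket, chosen uniformly, is free or probed. Compared with the previous case, this only changes which added factor, if any, receives the input $c_n\vn\lambda(y)$ in place of $x$. By (\ref{eq:dual}) the effect is $O(\Gamma+o(1))$. The remaining cases have probability $O(j^2/N^2+1/N)$.
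\end{IEEEproof}

\subsection{The Mean}

\begin{lemma}[Upper Bound]\label{lem:mean}
Fix $K\ge1$, $t\ge0$, $b\in\cX$, and $J$ with $Je_0\ge t+3K$. Delete $J\sqrt n$ check blocks from the code. Attach $t\sqrt n$ probes of density $b$ and $UK\sqrt n$ pins, with $U$ uniform on $[1,2]$. Put $\Lambda=JA+t\kappa_b-UKH$. Then, with $C$ depending only on the ensemble,
\[
\limsup_n\frac{\E F}{\sqrt n}\le\frac CK+\E\int_0^1\max_{x\in\cM}\Big[\frac{\Lambda(x)}{2\sqrt\tau}-zg(x)\Big]d\tau.
\]
\end{lemma}

\begin{IEEEproof}
Grow the system block by block, keeping the channel $c_n$. At length $n'=\tau n$, let the three counts be the values at time $\sqrt{n'}$ of Poisson processes with rates $J$, $t$ and $UK$, independent given $U$. The final counts differ from the prescribed ones by $o(\sqrt n)$ in mean, and each factor changes $\E F$ by $O(1)$.

Multiple jumps contribute $O(1/n')$ per step. Outside an event of probability $e^{-\Omega(\sqrt{n'})}$, the factors fit and at least $K\sqrt{n'}/2$ sockets are pinned and as many are free. That event is negligible if we set $F=0$ when the factors do not fit. No value of the pin count has probability above $1/(K\sqrt{n'})$.

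Given $U$, the jumps are independent of the common system of Lemma~\ref{lem:grow}. Averaging over them and using Lemma~\ref{lem:pin}, we bound the mean increment by
\[
\frac C{K\sqrt{n'}}+n_0\,\E\max_{x\in\cX}\Big\{\Phi(x;c)+\frac{\Lambda(x)/2-z\sqrt\tau g(x)+O(\Gamma(x))+o(1)}{\sqrt{n'}}\Big\}.
\]
Here $o(1)\to0$ as $n'\to\infty$, uniformly in $n$. Now $\Phi$ is negative off $\cM$, and $\Phi=\Gamma=0$ on $\cM$. By compactness, the maximum is at most $[\max_\cM(\Lambda/2-z\sqrt\tau g)+o(1)]/\sqrt{n'}$. Sum over the steps.
\end{IEEEproof}

In particular, $\E F=O(\sqrt n)$ for every system with $O(\sqrt n)$ missing check blocks.

\subsection{The Covariance}

Let $x_0=\Delta_\infty$ and $G_0=0$. Let $x_1,\dots,x_q$ be any critical points, and $y_a=\rho(x_a)$. We perturb one code in $q+1$ ways, each of which favors one $x_a$.

Delete $j=J\sqrt n$ check blocks, and put $\Theta=K\sqrt n$. Among the freed sockets, reserve at random $q+1$ batches of $2\Theta$ sockets and a common pool of $\Theta$ sockets. This leaves $t\sqrt n$ sockets, where $t=Je_0-(2q+3)K$. \emph{System $a$} has probes of density $y_a$ on these, and $U_a\Theta$ pins in batch $a$. The $U_a$ are independent and uniform on $[1,2]$. The systems share the bits, the checks and the channel outputs. Their probe LLRs are coupled as the vector $u$ in (\ref{eq:Sigma}). Put
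\[
\Lambda_a=JA+t\kappa_{y_a}-U_aKH,\qquad S_a=F^a/\sqrt n-\Lambda_a(x_a).
\]
We write $o_*(1)$ for a quantity that vanishes as $n\to\infty$, $J\to\infty$ and $K\to\infty$, in this order.

By (\ref{eq:dual}) and $e_0\rho=m_0R'$, there is a constant $\mu_a$ such that
\begin{equation}\label{eq:breg}
-A-e_0\kappa_{y_a}=\mu_a+D_a,\qquad D_a(x)=m_0\sum_p\omega_p\big[R(r_p)-R(r_p^a)-R'(r_p^a)(r_p-r_p^a)\big],
\end{equation}
where $r_p=M_p(x)$ and $r_p^a=M_p(x_a)$. Since $R$ is strictly convex on $[0,1]$, $D_a$ is positive except at $x_a$. Up to a constant, $\Lambda_a$ is $-JD_a$ plus a continuous function that does not depend on $J$. Compactness gives
\begin{equation}\label{eq:expose}
\max_x\big[\Lambda_a(x)-\Lambda_a(x_a)+2|z|\,|g(x)-g(x_a)|\big]=o_*(1).
\end{equation}

\begin{lemma}[Gaussian Limit]\label{lem:clt}
The matrix $\Sigma$ is positive semidefinite with a positive diagonal. The characteristic functions of $(S_a)_a$ and $(G_a-zg(x_a))_a$ differ by $o_*(1)$ at each point.
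\end{lemma}

\begin{IEEEproof}
\emph{1) Interpolation.} Let $M=N-j$. At stage $i\le M$, keep $i$ of the $M$ check blocks and put coupled probes on the sockets of the others. At stage $0$ the variable nodes are decoupled. Comparing with the case where all sockets are probed, we get, in $L^1$,
\begin{equation}\label{eq:start}
F^a_{(0)}=\sum_v\ell\Big(h_{0,v}+\sum_{e\ni v}u_e^a\Big)-\Theta\big[(2q+3)\kappa_{y_a}(x_a)+U_aH(x_a)\big]+o(\sqrt n).
\end{equation}
Center stage $i$ by $C^a_i=\E[F^a_{(0)}\mid U_a]+i\mu_a$. Since $n_0H(c_n\vn L(y_a))+\mu_a=n_0\Phi(x_a;c_n)$,
\begin{equation}\label{eq:center}
C_M^a=\sqrt n\,[\Lambda_a(x_a)-zg(x_a)+o(1)].
\end{equation}

Stages $i+1$ and $i$ arise from a common base by attaching, within the common pool, one check block or $e_0$ probes. Let $\xi_a$ and $\xi'_a$ be the two increments, centered by $-A(x_a)$ and $e_0\kappa_{y_a}(x_a)$. Put $b_{a,i}=\E(\xi_a-\xi_a')$. Lemma~\ref{lem:mean}, (\ref{eq:expose}) and (\ref{eq:center}) give
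\begin{equation}\label{eq:tight}
\sum_{i<M}b_{a,i}\le o_*(1)\sqrt n.
\end{equation}
Apply Lemma~\ref{lem:pin} to system $a$, with $\Omega$ the union of batch $a$ and the common pool. By (\ref{eq:breg}), the conditional mean of $\xi_a-\xi_a'$ is $D_a(\pi)\ge0$, up to an error $C/\Theta$ in $L^1$. Hence, for every admissible bit $\beta$,
\begin{equation}\label{eq:L1}
\E D_a(\pi)\le b_{a,i}+\frac C\Theta,\qquad \E\big|\E[\xi_a-\xi_a'\mid\cD_\theta,\beta]\big|\le b_{a,i}+\frac C\Theta.
\end{equation}

\emph{2) First order.} Fix $\tau\in\mathbb R^{q+1}$, and let $\psi_i=\E\exp({\rm i}\sum_a\tau_a(F^a_{(i)}-C^a_i)/\sqrt n)$. Then
\begin{equation}\label{eq:step}
\psi_{i+1}-\psi_i=\E\,W\big(e^{{\rm i}\tau\cdot\xi/\sqrt n}-e^{{\rm i}\tau\cdot\xi'/\sqrt n}\big),
\end{equation}
where $|W|=1$ and $W$ depends on the base only.

Fix $a$. Its pins change $F^a$ by the logarithm of the conditional probability of their values, which is $\cD_\theta$-measurable. The other systems do not use these pins. So $W=W_0W_1$, where $W_1$ is $\cD_\theta$-measurable and $W_0$ does not depend on the number or the positions of these pins. Write $W_0$ as a linear combination of four variables with values in $[0,1]$. For each of them, let $\beta$ be a bit with that conditional mean. Then (\ref{eq:L1}) gives $|\E W(\xi_a-\xi'_a)|\le4(b_{a,i}+C/\Theta)$. By (\ref{eq:tight}), the first-order terms of (\ref{eq:step}) have total absolute value $o_*(1)$.

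\emph{3) Second order.} Fix $J$ and $K$. By (\ref{eq:tight}) and (\ref{eq:L1}), the pool density of system $a$ tends to $x_a$ in probability for all but $o(n)$ stages. This remains true if the numbers of blocks and factors are shifted by bounded amounts, since (\ref{eq:tight}) then changes by $O(1)$. Consider such stages, with $i/N\to t_0<1$. We claim that the LLR vectors at any fixed number of random sockets of the common pool become independent, each with the law of the joint fixed point.

Explore their neighborhoods to depth $D$. Remove the variable blocks met before that depth, and all factors touching them. What remains is a system with boundedly shifted counts, and the removed part is a gadget on it. With high probability the components of the chosen sockets in this gadget are disjoint trees. Their limit law is that of Lemma~\ref{lem:fp}, with parameter $t_0$.

By Lemma~\ref{lem:pin}, the posterior of the boundary bits in system $a$ is asymptotically a product. Their LLRs are therefore asymptotically independent samples of $x_a$, independent of the trees, and the root LLRs are asymptotically given by message passing. We do not know how the boundary values of different systems are coupled. By Lemma~\ref{lem:fp}, however, each root value $\tanh(h/2)$ is within $Ct_0^D$, in mean square, of a function of its tree alone. In the limit $D\to\infty$ we may thus couple the boundary according to the joint fixed point. That law reproduces itself at the root, which proves the claim.

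The sockets are exchangeable given the base, so the claim also holds conditionally on the base, in probability. In (\ref{eq:xi}) we may replace $\mu$ by the product of its marginals, and the increments have bounded moments. Hence the conditional mean of $(\tau\cdot\xi)^2-(\tau\cdot\xi')^2$ tends in $L^1$ to $n_0\tau^{\sf T}V\tau$. Here $V$ is the sum of the last two terms of (\ref{eq:Sigma}), extended by zeros for $a=0$.

\emph{4) Conclusion.} The third-order terms are $O(n^{-3/2})$, and $\E W=\psi_i+O(n^{-1/2})$. So $\psi_{i+1}=(1-n_0\tau^{\sf T}V\tau/2n)\psi_i$, up to errors whose absolute values sum to $o_*(1)$. The central limit theorem applied to (\ref{eq:start}) supplies the first term of (\ref{eq:Sigma}). Thus $\psi_M=\exp(-\tau^{\sf T}\Sigma\tau/2)+o_*(1)$. As $|\psi_M|\le1$, the matrix $\Sigma$ is positive semidefinite.

Finally, fix $a\ge1$. For each variable node $v$, of degree $d$, subtract $\varphi_d(h_{0,v})$ from $F^a$, where $\varphi_d(h)=\E\ell(h+u_1^a+\dots+u_d^a)$. After recentering, this alters only $\psi_0$ and $W_0$. The same argument gives $\Sigma_{aa}-\sum_dL_d\Var\varphi_d(h_0)\ge0$. Each $\varphi_d$ is strictly decreasing and $h_0$ is not constant, so $\Sigma_{aa}>0$.
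\end{IEEEproof}

\subsection{Competition Between Critical Points}

We now remove the perturbations. The argument is related to the Hamilton--Jacobi view of mean-field models \cite{Mou}. Put
\[
Z_\delta=\max_{0\le a\le q}[G_a-zg(x_a)+\delta A(x_a)].
\]

\begin{lemma}[The Largest Term Wins]\label{lem:max}
Let $\phi$ be bounded and nondecreasing, with two bounded derivatives. Then $\liminf\E\phi(F_0/\sqrt n)\ge\E\phi(Z_0)$. If $\cM=\{x_0,\dots,x_q\}$, then also $\limsup\E\phi(F_{\delta\sqrt n}/\sqrt n)\le\E\phi(Z_\delta)$ for each $\delta\ge0$.
\end{lemma}

\begin{IEEEproof}
\emph{1) Changing the length.} We show that adding at most $n^{3/5}$ blocks raises $\E\phi(F_{\delta\sqrt n}/\sqrt n)$ by at most $o(1)$. Let $s=n^{1/5}$. Delete $3s$ more check blocks and add a number of pins uniform on $[s,2s]$. This changes $F$ by $O(s)$ in $L^2$.

In the coupling of Lemma~\ref{lem:grow}, one more block changes $\E\phi$ by $\E W_0(\xi^+-\xi^-)/\sqrt n+O(s/n)$. Here $W_0\ge0$ is $\phi'(F/\sqrt n)$ for the common system without its pins. Take $\beta$ with conditional mean proportional to $W_0$. Since $\Phi(\cdot\,;c_n)\le O(n^{-1/2})$, Lemmas~\ref{lem:pin} and~\ref{lem:grow} give $\E W_0(\xi^+-\xi^-)\le C/s$. The total increase is $O(n^{-1/10})$.

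It therefore suffices to prove the lower bound at some size in $[N,N+n^{3/5}]$, and the upper bound at some size in $[N-n^{3/5},N]$.

\emph{2) Choosing the length.} Fix $K$ and $J>\delta$, and start from the code with $J\sqrt n$ check blocks deleted. Add $v_*\sqrt n$ check blocks and $v_a\sqrt n$ probes of density $y_a$, $0\le a\le q$. The vector $v$ ranges over the simplex $v\ge0$, $e_0v_*+\sum_av_a\le Je_0$. Denote the resulting quantities by $F(v)$ and $\pi(v)$.

The coordinate $v_0$ counts pins, so Lemma~\ref{lem:pin} has error $o(1)$ on average over $v$. By Lemma~\ref{lem:grow}, one more block changes the average of $\E F(v)$ by the average of $n_0\E\Phi(\pi(v);c)+o(1)$. But $0\le\E F(v)\le O(\sqrt n)$ throughout a window of $n^{3/5}$ sizes. Each window thus contains a size at which the average of $\E\Phi(\pi(v);c)$ is $o(1)$. We work at that size. Since $\Phi\le0$, the density $\pi(v)$ approaches $\cM$ in probability, for $v$ uniform.

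\emph{3) A limit function.} Let $f_n(v)$ be the mean of $F(v)/\sqrt n$ given $X$ and the data of the starting system. Exchanging two attachments, or resampling one probe, changes $F(v)$ by $O(1)$ in $L^2$. Only $O(\sqrt n)$ sockets are involved. The Efron--Stein inequality and its version for random transpositions give $F(v)/\sqrt n-f_n(v)\to0$ in $L^2$.

The bounds after (\ref{eq:xi}) show that $\eta\sqrt n$ factors change $F$ by at most $C\eta\sqrt n$, with high probability. So along a subsequence the finite-dimensional laws of $f_n$ converge, jointly with $(U_a,S_a)_a$, to those of a random Lipschitz function $f$.

Add two batches of factors, of equal or different types, with outputs $O_1,O_2$. The mixed second difference of $F$ is
\[
\ln\frac{\Pp(O_1,O_2\mid\cD)}{\Pp(O_1\mid\cD)\Pp(O_2\mid\cD)}.
\]
It is below $-\eta\sqrt n$ with probability at most $e^{-\eta\sqrt n}$. Hence all second partial derivatives of $f$ are nonnegative measures.

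Next let $p(x)=(-A(x),\kappa_{y_0}(x),\dots,\kappa_{y_q}(x))$. We claim that $\nabla f\in p(\cM)$ almost everywhere. Starting from $v$, add $\eta\sqrt n$ factors of one type. Let $Y_k$ be the conditional mean of the next increment given the data after $k$ additions. The increments are measurable with respect to the new data, apart from an independent term $\ell(u)$ for each probe. By martingale orthogonality, their sum is $\sum_kY_k+o(\sqrt n)$ in $L^2$.

The variable $-Y_k$ is the information that one more factor carries about $X$. It decreases in conditional mean when data are added. So $Y_k+C$ is a bounded nonnegative submartingale, and
\[
\E(Y_k-Y_0)^2\le\E(Y_k+C)^2-\E(Y_0+C)^2.
\]
The right side telescopes along coordinate lines, so its average over $v$ is $O(\eta)$. By Lemma~\ref{lem:pin}, $Y_0$ is asymptotically the corresponding coordinate of $p(\pi(v))$. The vector of difference quotients of $f$ at scale $\eta$ thus has mean distance $O(\sqrt\eta)$ from $p(\cM)$. Letting $\eta\to0$ proves the claim.

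\emph{4) The two bounds.} Let $v^a$ be the point describing system $a$, and let $v[\delta]=(J-\delta,0,\dots,0)$. Then $S_a=f(v^a)-\Lambda_a(x_a)$ and $p(x)\cdot(v^a-v[\delta])=\Lambda_a(x)-\delta A(x)$. The claim and (\ref{eq:expose}) give
\[
f(v[0])\ge f(v^a)-\max_\cM\Lambda_a\ge S_a-o_*(1)\quad\text{for every }a.
\]

Now suppose that $\cM=\{x_0,\dots,x_q\}$. Then $\nabla f$ has locally bounded variation and finitely many values. The derivative of such a map is concentrated on its jump set, where its density is the rank-one matrix formed by the jump and the normal \cite[Secs.~3.9 and 4.4]{AFP}. Here that matrix is symmetric with nonnegative entries, so it is positive semidefinite. Therefore $f$ is convex.

Taking a limit of gradients at interior points, we find that some $p(x_a)$ is a subgradient at $v[\delta]$. For this $a$,
\[
f(v[\delta])\le f(v^a)-p(x_a)\cdot(v^a-v[\delta])=S_a+\delta A(x_a).
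\]
Both bounds hold for every subsequential limit. Lemma~\ref{lem:clt} completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:width}]
If $\cM$ is finite, Lemma~\ref{lem:max} with $\delta=0$ gives the limit of $F/\sqrt n$. Under (\ref{eq:stab}), Lemmas~\ref{lem:err} and~\ref{lem:max} give, for all $\eta,\delta>0$,
\[
\Pp\{Z_0>\eta\}\le\liminf\Pp_B^W\le\limsup\Pp_B^W\le\Pp\{Z_\delta>0\}.
\]
Let $\eta,\delta\to0$. The two sides agree because $\Sigma_{aa}>0$ for $a\ge1$. This proves Theorem~\ref{thm:main}.

The lower bound did not use finiteness, so it also proves the first part of Theorem~\ref{thm:width}. For the second, apply Lemma~\ref{lem:mean} with $K=1$ and $t=0$. By (\ref{eq:stab}) the critical points form a compact set, on which $g$ has a positive minimum. For fixed $J$, the integral thus tends to zero as $z\to\infty$. Removing the pins costs at most $2\sqrt n\ln2$. So $\limsup_n\E F_{J\sqrt n}/\sqrt n\le C$ for large $z$, with $C$ independent of $J$. Lemma~\ref{lem:err} and Markov's inequality give $\limsup_n\Pp_B^W\le C/(\zeta J)$, and $J$ is arbitrary.
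\end{IEEEproof}

\section{The Pinning Estimate}\label{sec:pin}

It remains to prove Lemma~\ref{lem:pin}. Order $\Omega$ at random as $s_1,s_2,\dots$. The pins occupy the first $\theta$ sockets and the gadget the next $k$. Let $O$ be the output of the gadget, and $\bar\theta=|\Omega|-\theta$. Entropies are conditional on the positions involved.

\subsection{Reduction to Marginals}

Adding $\beta$ to the data changes $\xi$ by $\ln[\Pp(O\mid\cD_\theta,\beta)/\Pp(O\mid\cD_\theta)]$. The conditional mean of this change is nonnegative. Its expectation is at most $H(\beta\mid\cD_\theta)-H(\beta\mid\cD_{\theta+k})$, which sums over $\theta$ to at most $k\ln2$. We include this term in $d_\theta$ and regard $\beta$ as part of the data.

The numbers $\eta_\theta=H(X_{s_{\theta+1}}\mid\cD_\theta)$ are nonincreasing and lie in $[0,\ln2]$. By the chain rule, the mean divergence of $\mu$ from the product of its marginals is at most $k(\eta_\theta-\eta_{\theta+k})$. We include this summable term in $d_\theta$ too.

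Let $h_s$ be the posterior LLR at socket $s$ in favor of the true bit. Replacing $\mu$ by the product in (\ref{eq:xi}) gives
\[
\xi^0=\Xi(h_{s_{\theta+1}},\dots,h_{s_{\theta+k}}),\qquad \Xi(h)=\ln\sum_\sigma w(\sigma)e^{-\langle h,\sigma\rangle}-\sum_i\ell(h_i).
\]
Given the data and the positions, the mean of $\xi-\xi^0$ is the divergence between the two resulting laws of $O$. It is nonnegative, and by data processing its expectation is at most $d_\theta$.

Let $\hat\pi$ be the empirical law of $h_s$ over the $\bar\theta$ unpinned sockets. It need not be symmetric, but $\E[\hat\pi\mid\cD_\theta]=\pi$. Extend $\cK$ by $\cK(\hat\pi)=\int\E_w\Xi\,d\hat\pi^{\otimes k}$. Since $|\E_w\Xi|\le C+\sum_i\ell(h_i)$, sampling the sockets with replacement costs $C/\bar\theta$ in $L^1$. So we must compare $\E[\cK(\hat\pi)\mid\cD_\theta]$ with $\cK(\pi)$.

\subsection{A Quadratic Bound}

For a finitely supported signed measure $\nu$ of mass zero on $\mathbb R$, let $G_\nu$ be its distribution function. Let $\tilde G_\nu$ be the convolution of $G_\nu$ with $e^{-h}\mathbf 1_{h>0}$, and define the Hilbert norm $\|\nu\|=\|\tilde G_\nu\|_{L^2}$. By Young's inequality, point masses satisfy
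\begin{equation}\label{eq:young}
\|\delta_h-\delta_{h'}\|^2\le\min\{|h-h'|,|h-h'|^2\}.
\end{equation}

Take $\nu=\hat\pi-\pi$. It has no mass at infinity, because the data determine which bits are known. Telescoping twice writes $\cK(\hat\pi)-\cK(\pi)$ as a term linear in $\nu$ plus $\binom k2$ remainders. The linear term has conditional mean zero. In each remainder, two arguments of $\Xi$ are integrated against $\nu$ and the others against probability measures.

Fix those others and $w$. Up to terms depending on one variable, which integrate to zero, $\Xi$ has the form
\[
\Psi(h,h')=\ln\big(a_0+a_1e^{-h}+a_2e^{-h'}+a_3e^{-h-h'}\big),\qquad a_0>0,\quad a_i\ge0.
\]
Its mixed derivative $\chi=\partial\partial'\Psi$ has constant sign, and $|\chi|\le\frac14$. The first derivatives of $\Psi$ lie in $[-1,0]$, so the integral of $|\chi|$ in either variable is at most one. Also $\partial\chi=-(1+2\partial\Psi)\chi$, and likewise for $\partial'$. Hence $|(1-\partial)(1-\partial')\chi|\le5|\chi|$. Using $G_\nu=\tilde G_\nu+\tilde G_\nu'$, integration by parts and Schur's test give
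\[
\Big|\iint\Psi\,d\nu\,d\nu\Big|=\Big|\iint\big[(1-\partial)(1-\partial')\chi\big]\tilde G_\nu(h)\tilde G_\nu(h')\,dh\,dh'\Big|\le5\|\nu\|^2.
\]
The lemma is now reduced to the bound
\begin{equation}\label{eq:goal}
\E\|\nu\|^2\le C\big(1/\bar\theta+1/(\theta+1)+\eta_\theta-\eta_{\theta+1}\big).
\end{equation}

\subsection{Leaving One Pin Out}

Put $p(h)=1/(1+e^h)$ and $V(h)=p(h)(\delta_h-\delta_{-h})$, with $V(\infty)=0$. Then $V(h_s)=\delta_{h_s}-\E[\delta_{h_s}\mid\cD_\theta]$, so $\nu$ is the average of the $V(h_s)$. By (\ref{eq:young}), $\|V(h)\|^2\le C+2\ell(h)$, which has bounded mean.

Let $V_1,V_2$ be these vectors at $s_{\theta+1},s_{\theta+2}$. Then $\E\|\nu\|^2\le C/\bar\theta+\max\{0,\E\langle V_1,V_2\rangle\}$. Let $V_1'$ be the vector at $s_{\theta+1}$ after $s_{\theta+2}$ has also been pinned, and define $V_2'$ symmetrically.

Given the data and the bit at $s_{\theta+2}$, the vector $V_2$ is known and $V_1'$ has mean zero. So $\E\langle V_1',V_2\rangle=0$, and similarly $\E\langle V_1,V_2'\rangle=0$. Therefore
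\[
\E\langle V_1,V_2\rangle=\E\langle V_1-V_1',V_2-V_2'\rangle-\E\langle V_1',V_2'\rangle.
\]
For each of $s_1,\dots,s_{\theta+2}$, form its vector with the other $\theta+1$ sockets pinned. These vectors are exchangeable and include $V_1',V_2'$. The squared norm of their sum is nonnegative, which gives $-\E\langle V_1',V_2'\rangle\le C/(\theta+1)$.

It remains to show that $\E\|V_1-V_1'\|^2\le CI$, where $I=\eta_\theta-\eta_{\theta+1}$. We use the pointwise bound
\begin{equation}\label{eq:pt}
\|V(h)-V(h')\|^2\le C\big[\mathsf h^2+\min\{|Y|,Y^2\}\big].
\end{equation}
Here $Y=\ell(h)-\ell(h')$, and $\mathsf h$ is the Hellinger distance between Bernoulli laws with parameters $p(h)$ and $p(h')$.

On $[0,\infty]$, (\ref{eq:young}) bounds the speed of $V$ by $p(h)(\sqrt{2h}+2)\le C|(\sqrt p)'(h)|$, which proves (\ref{eq:pt}) there. On $(-\infty,0]$, use $V(h)=\delta_h-\delta_{-h}+V(-h)$ and $|Y|\ge|h-h'|/2$. For opposite signs, pass through zero. The right side of (\ref{eq:pt}) only decreases when the interval shrinks.

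Let $h,h'$ be the LLRs at $s_{\theta+1}$ before and after the extra pin. The mean divergence of the later posterior from the earlier one is $I$, so $\E\mathsf h^2\le I$. Moreover $\E Y=I$ and $\E e^{-Y}\le1$. Hence
\[
\E\min\{|Y|,Y^2\}\le3\,\E(Y+e^{-Y}-1)\le3I.
\]
This proves (\ref{eq:goal}), and with it Lemma~\ref{lem:pin}. \hfill$\blacksquare$

\end{document}
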